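# A LOWER BOUND AND A LIMIT LAW FOR THE ROUND-OFF ERROR OF THE RECURSIVE RESIDUAL GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $A$ be a symmetric positive definite matrix of order $n\ge2$ with condition number $\kappa$, and let $\hat x:=A^{-1}b$. The gradient method (GM) approaches $\hat x$ by exact line searches along the residuals $b-Ax_i$. We judge an approximation $x$ by its backward error

$$\operatorname{be}(x):=\frac{\|b-Ax\|}{\|A\|\,\|x\|}.\tag{1}$$

Bollen [4] proved that the GM is *well-behaved* on a machine with relative precision $\varepsilon$: if $\varepsilon\kappa$ is small, some iterate satisfies $\operatorname{be}(x_i)\le C(n)\varepsilon$. His algorithm recomputes $b-Ax_i$ and so needs two products with $A$ per step. One product suffices if the residual is updated instead, which gives the *recursive residual gradient method* (RRGM). In his fourth final remark Bollen observes that the updated residuals tend to zero despite round-off, but that this does not establish the accuracy of the $x_i$. We ask how much of his theorem survives for the RRGM.

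For the limiting behavior of the $x_i$, Bollen refers to his dissertation [3], which we have not been able to consult. Greenbaum [5] bounded the gap between the true and the updated residual after $i$ steps by $O(i\varepsilon)\|A\|\max(\|\hat x\|,\|x_0\|,\dots,\|x_i\|)$. Such upper bounds underlie residual replacement [11] and the recent analysis [2]. Sinha [9] constructed an exact floating point two-cycle of the RRGM; it has $\varepsilon\kappa=8$, outside Bollen's range, and no residual gap. It is also known that rounding to nearest is biased when small terms are added to a large sum (see [6]). We know of no earlier lower bound for the RRGM on generic data, and of no asymptotic formula for its actual round-off error.

We obtain both, for binary arithmetic with rounding to nearest. We neither choose the rounding errors nor model them as random. The dimension is fixed, $\kappa\to\infty$, $\varepsilon\kappa\ln\kappa\to0$, and $\varepsilon\ge\kappa^{-N}$ for some fixed $N$. The two extreme eigenvalues are separated from the others by at least a fixed multiple of the smallest one. The initial residual is of order $\|A\|\|\hat x\|/\kappa$, as it is for $x_0=0$ and $b$ in a generic direction. Finally, the limiting data avoid certain degenerate cases (Definition 2). Under these assumptions we prove the following.

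Firstly, the iterates come to rest at a vector $x_\infty$ with

$$b-Ax_\infty=\alpha_*(1-\alpha_*)\,(\ln 2)\,\varepsilon\kappa\,A\hat h+o(\varepsilon\kappa\|A\|\|\hat x\|).\tag{2}$$

The number $\alpha_*\in(0,1)$ and the vector $\hat h\neq0$, whose entries are zeros or signed powers of two, are determined by the exact method. For almost every orientation of the limiting eigenvectors, $\operatorname{be}(x_\infty)$ is therefore asymptotic to an explicit positive multiple of $\varepsilon\kappa$.

Secondly, suppose also that $n\ge4$ and that the second largest eigenvalue is of the order of $\|A\|$. Then for almost every orientation *no* iterate has backward error $O(\varepsilon)$. Thus Bollen's theorem fails generically once the residual is updated. We also give a special family of order 3 on which every iterate has backward error at least $\varepsilon\kappa/20$.

The algorithm is as follows.

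**Recursive Residual Gradient Method.** Choose $x_0$ and compute $r_0:=b-Ax_0$. For $i=0,1,\dots$, as long as $r_i\ne0$, compute

$$a_i:=(r_i,r_i)/(r_i,Ar_i),\tag{3}$$
$$x_{i+1}:=x_i+a_ir_i,\tag{4}$$
$$r_{i+1}:=r_i-a_iAr_i.\tag{5}$$

Section 2 treats the exact residual recurrence. Subsection 3.1 fixes the arithmetic and the assumptions. In Subsection 3.2 we sum the rounding errors of (4), using van der Corput's method for sawtooth sums from the theory of lattice points. Subsection 3.3 derives the lower bounds, and Section 4 contains some remarks.

Norms are Euclidean or spectral, $(\cdot,\cdot)$ is the Euclidean inner product, and $[x]_j$ is the $j$-th coordinate of $x$.

## 2. The exact method

In this section $A$ is symmetric with spectrum in $[0,1]$, and $B:=A(I-A)$. For $z\neq0$ and $y:=z/\|z\|$ we put

$$\alpha(z):=(y,Ay),\quad \beta(z):=\|Ay-\alpha(z)y\|,\quad \zeta(z):=(y,By),\quad \nu(z):=\|By\|.\tag{6}$$

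An exact step maps the residual $z$ to $R(z):=z-Az/\alpha(z)$, which is orthogonal to $z$. The following lemma makes Akaike's observation [1] that $\beta$ increases quantitative.

LEMMA 1. *Suppose that $z$ is not an eigenvector. Let primes denote values at $R(z)$, and let $\Pi$ be the orthogonal projector onto $\{y,y'\}^\perp$. Put $\sigma:=\alpha+\alpha'-1$ and $\theta:=1/(\alpha\alpha')$. Then*

$$\beta^2=\alpha(1-\alpha)-\zeta,\qquad \sigma=\frac{(y,(\alpha I-A)By)}{\beta^2},\qquad \beta'^2=\beta^2+\frac{\|\Pi By\|^2}{\beta^2},\tag{7}$$

$$R^2(z)=z-\theta(B+\sigma A)z.\tag{8}$$

*Proof.* The first identity follows from $\beta^2=(y,A^2y)-\alpha^2$. We have $\beta y'=(\alpha I-A)y$ and $((1-\alpha)I-A)(\alpha I-A)=\alpha(1-\alpha)I-B$. Hence

$$((1-\alpha)I-A)y'=\beta y-(By-\zeta y)/\beta .$$

The inner product with $y'$ gives $\sigma=(y',By)/\beta$, which is the second identity. Adding $\sigma y'$ to both sides gives $(\alpha'I-A)y'=\beta y-\Pi By/\beta$, and taking norms gives the third. Expanding $(I-A/\alpha')(I-A/\alpha)$ yields (8). ■

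As $\kappa\to\infty$, the first steps of the method are governed by a singular matrix. Let $A^*$ have eigenvalues $0=\lambda_1^*\le\dots\le\lambda_n^*=1$ and orthonormal eigenvectors $v_m^*$, and put $B^*:=A^*(I-A^*)$. Let $r^*$ have nonzero components along $v_1^*$ and $v_n^*$. We choose the signs of these eigenvectors so that both components are positive. Put $r_i^*:=R^i(r^*)$, with $R$ formed from $A^*$.

We use Akaike's theorem [1]: for a positive definite matrix with distinct eigenvalues, and a starting residual with nonzero extreme components, the squared eigencomponents of the normalized even residuals converge to $(1-\alpha_*,0,\dots,0,\alpha_*)$ for some $\alpha_*\in(0,1)$. It applies to $A^*$, because the direction of $R(z)$ is unaffected by a shift of the matrix and we may restrict to the span of the spectral projections of $r^*$.

A step preserves the part of $r_i^*$ in the kernel and multiplies the part for the eigenvalue 1 by a negative number. Therefore

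$$r_{2i}^*\to z^*,\qquad B^*z^*=0,\qquad \alpha(z^*)=\alpha_*,\qquad (z^*,v_1^*)>0,\qquad (z^*,v_n^*)>0.\tag{9}$$

By (7), $\beta(r_i^*)$ increases to $\beta_*:=(\alpha_*(1-\alpha_*))^{1/2}$.

DEFINITION 1. The vector $r^*$ is *stable* if its components along $v_1^*$ and $v_n^*$ are nonzero and

$$\|B^*\|<2\beta_*^2.\tag{10}$$

This is the classical stability condition for the limiting zigzag [1], [8]. We need it with strict inequality.

THEOREM 1. *For every such $A^*$, almost every $r^*\in\mathbb R^n$ is stable.*

*Proof.* We may assume that $\|B^*\|=\lambda(1-\lambda)$ for an eigenvalue $\lambda\in(0,1)$. Let the index $i$ denote values at $r_i^*$. Each $\alpha_i$ is a rational function of $r^*$. It is not constant, since on the span of $v_1^*$ and $v_n^*$ it equals $\alpha_0$ or $1-\alpha_0$. So for almost every $r^*$ we have $\alpha_i\ne\lambda$ for all $i$, and the component of $r_i^*$ for $\lambda$ never vanishes. Take such an $r^*$.

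By (7), $\zeta_i\to0$, $\sigma_i=O(\zeta_i)$ and $\sum\|\Pi_iB^*y_i\|^2<\infty$. If $c$ is the least positive eigenvalue of $B^*$, then

$$\|\Pi_iB^*y_i\|^2=\nu_i^2-\zeta_i^2-\beta_i^2\sigma_i^2\ge c\zeta_i-O(\zeta_i^2).$$

Hence $\sum\zeta_i<\infty$. Two steps multiply the component of $y_i$ for $\lambda$ by

$$\frac{(\alpha_i-\lambda)(\alpha_{i+1}-\lambda)}{\beta_i\beta_{i+1}}=\frac{\beta_i^2-\lambda(1-\lambda)+\zeta_i+(\alpha_i-\lambda)\sigma_i}{\beta_i\beta_{i+1}} .$$

If (10) failed, this factor would have modulus at least $1-O(\zeta_i)$, because $\beta_i\le\beta_{i+1}\le\beta_*$. The component could then not tend to zero, contrary to (9). ■

## 3. The perturbed method

From now on $a_i$, $x_i$ and $r_i$ are the computed quantities.

### 3.1. Notations, definitions and conventions

**Rounding errors.** For each power of two $h$, the machine numbers in $[h/2,h]$ have spacing $\varepsilon h$. Underflow and overflow are disregarded. The addition in (4) is rounded to nearest in every coordinate, with any rule for ties. For all other operations we use only the usual normwise bounds, as in [4, (17), (18)], with constants depending on $n$.

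Put $p_i:=\mathrm{fl}(a_ir_i)$ and define the loss $\varphi_i$ by

$$x_{i+1}=x_i+p_i-\varphi_i,\qquad\text{so that}\qquad \|\varphi_i\|\le\min(\|p_i\|,\ \varepsilon\|x_i+p_i\|).\tag{11}$$

In the analysis we divide $A$, $b$ and $r_i$ by $\|A\|$ and multiply $a_i$ by $\|A\|$. This changes neither $x_i$ nor $p_i$, so we may assume $\|A\|=1$. For small $\varepsilon\kappa$ the normwise bounds give

$$\begin{gathered}a_i\,\alpha(r_i)=1+O(\varepsilon/\alpha(r_i)),\qquad p_i=a_ir_i+O(\varepsilon a_i\|r_i\|),\\ r_{i+1}=r_i-a_iAr_i+O(\varepsilon a_i\|r_i\|).\end{gathered}\tag{12}$$

Let $\psi(u)$ be $u$ minus a nearest integer; at a tie either value is allowed. Let $\mathcal P$ consist of $0$ and the signed powers of two. If $[x_i]_j$ and $[x_i+p_i]_j$ lie in the same component $\pm(h/2,h)$ of $\mathbb R\setminus\mathcal P$, then

$$[\varphi_i]_j=\varepsilon h\,\psi\big([p_i]_j/(\varepsilon h)\big).\tag{13}$$

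**Admissible sequences.** We consider a sequence of machine problems $(A,b,x_0,\varepsilon)$ of fixed order $n$ and suppress its index. The eigenvalues of $A$ are $1/\kappa=\lambda_1\le\dots\le\lambda_n=1$, with orthonormal eigenvectors $v_m$.

DEFINITION 2. The sequence is *admissible* if the following hold for a fixed integer $N$ and a fixed $\gamma>0$.

(A1) $\kappa\to\infty$, $\ \varepsilon\kappa\ln\kappa\to0$ and $\varepsilon\ge\kappa^{-N}$.

(A2) $\lambda_2-\lambda_1\ge\gamma\lambda_1$ and $\lambda_n-\lambda_{n-1}\ge\gamma\lambda_1$.

(A3) $\lambda_m\to\lambda_m^*$, $\ v_m\to v_m^*$, $\ \hat x\to x^*$ and $\kappa(b-Ax_0)\to r^*$, where $r^*$ is stable for $A^*:=\lim A$.

(A4) No coordinate of $x^*$ lies in $\mathcal P$, and all coordinates $d_j$, $d_j'$ of the following vectors are nonzero:

$$d:=\frac{v_1^*}{\alpha_*}+\frac{v_n^*}{\beta_*},\qquad d':=\frac{v_1^*}{1-\alpha_*}-\frac{v_n^*}{\beta_*}.\tag{14}$$

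Note that $(d,d')=0$ and $d+d'=v_1^*/\beta_*^2$. Eigenvalues may cluster at both ends of the spectrum. If $x_0=0$, the limits in (A3) can always be made to exist, with $r^*\ne0$, by scaling $b$ with powers of two and passing to a subsequence.

Stability and (A4) are generic. For instance, take $A^*$ with simple eigenvalues, obtain $A$ and $b$ by rounding $A^*+\mu I$ and $\mu r^*$, and put $x_0=0$. Let $\mu\to0$, with $\varepsilon$ obeying (A1) for $\kappa=1/\mu$. Then $x^*=(r^*,v_1^*)v_1^*$. By Theorem 1, (A3) holds for almost all values of the components $(r^*,v_m^*)$. These values and the eigenvalues determine $\alpha_*$. When they are held fixed, (A4) holds for almost every orthogonal matrix $(v_1^*,\dots,v_n^*)$.

The symbols $O$, $o$ and $\to$ refer to the sequence of problems and are uniform in the step number. Assertions are meant for all sufficiently late members of the sequence. The positive constants $c$ and $C$ may depend on the sequence. A subscript $\eta$ permits dependence on a further parameter $\eta$.

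**The bias function.** Let $\Phi$ be the odd function with $\Phi(u):=\int_u^\infty\psi(t)\,dt/t$ for $u>0$. By Stirling's formula, as the integer $L$ tends to infinity,

$$\int_0^L\frac{\psi(t)}{t}\,dt=L-\sum_{m=1}^L\ln\frac{L}{m-\frac12}=\ln\frac{e^L(2L)!}{(4L)^L\,L!}\ \longrightarrow\ \Phi(0+)=\tfrac12\ln2 .\tag{15}$$

Let $h_j$ be the least power of two exceeding $|[x^*]_j|$. We define

$$K:=\beta_*^2\kappa,\qquad [S(\tau)]_j:=h_j\big(\Phi(\tau d_j/h_j)+\Phi(\tau d_j'/h_j)\big),\qquad S(0):=S(0+).\tag{16}$$

The function $S$ is continuous on $[0,\infty)$ and tends to zero at infinity.

### 3.2. The basic theorem

Fix an admissible sequence. We first describe the residuals and the iterates, then approximate the increments by smooth functions, and finally sum the losses (13).

For each fixed $i$, (12) gives $\kappa r_i\to r_i^*$. By (9) we can therefore choose an even $i_0=o(\kappa)$, growing slowly enough, such that

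$$\max_{i\le i_0}\|\kappa r_i-r_i^*\|\to0,\qquad \kappa r_{i_0}\to z^*.\tag{17}$$

In particular $a_i=O(1)$ and $\|r_i\|=O(1/\kappa)$ for $i\le i_0$. Put $k_1:=\lceil2K\ln(1/\varepsilon)\rceil$ and $i_1:=i_0+2k_1$. By (A1), $\varepsilon k_1\to0$ and $k_1/\kappa^2\to0$.

An *orbit* is a sequence $z_0=r_{i_0},z_1,\dots,z_{k_1}$ in which $z_{k+1}$ arises from $z_k$ by two residual steps, each exact or perturbed as in (12). The computed orbit is $z_k=r_{i_0+2k}$.

Let $\omega_m:=\lambda_m(1-\lambda_m)$. By (A2), $\omega_m\ge c/\kappa$ for $1<m<n$. It suffices to prove Theorem 2 below along a subsequence of every subsequence, so we assume that $\kappa\omega_m\to\mu_m\in[0,\infty]$. Thus $\mu_1=1$ and $\mu_n=0$. Let $\mathcal L$ and $\mathcal H$ be the sets of $m$ with $\mu_m<\infty$ and with $\lambda_m^*=0$ and $\lambda_m^*=1$, respectively. With $w_m:=(z^*,v_m^*)$, put

$$U(t):=\sum_{m\in\mathcal L}\frac{w_m}{w_1}e^{-(\mu_m-1)t}v_m^*,\qquad W(t):=\sum_{m\in\mathcal H}w_me^{-\mu_mt}v_m^*,\qquad V:=\frac{\alpha_*}{\beta_*}\frac{\|U\|}{\|W\|}W.\tag{18}$$

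These functions are real analytic. By (A2), as $t\to\infty$ we have $U\to v_1^*$ and $V\to(\alpha_*/\beta_*)v_n^*$, and all their derivatives tend to zero.

LEMMA 2. *Put $\rho_k:=(z_k,v_1)$. Uniformly over all orbits,*

$$\alpha(z_k)\to\alpha_*,\qquad \nu(z_k)\to0,\qquad \|z_k\|=O(\rho_k),\qquad \frac{\rho_{k+1}}{\rho_k}=1-\frac{1+o(1)}K .\tag{19}$$

*The sum of $\nu(z_k)$ over at most $3K$ consecutive indices is $O(1)$. For fixed $\eta>0$,*

$$z_k/\rho_k=U(k/K)+V(k/K)+o(1)\qquad(k\ge\eta K).\tag{20}$$

*If all steps after $z_{k'}$ are exact, then for each fixed integer $s\ge0$,*

$$\|B^sz_k\|=O\big(\kappa^{-s}+(k-k')^{-s}\big)\rho_k\qquad(k>k').\tag{21}$$

*Proof.* For $1<m<n$ let $\bar m:=n$ if $\lambda_m^*=1$, and $\bar m:=1$ otherwise. Put $\xi_{k,m}:=(z_k,v_m)/(z_k,v_{\bar m})$. Fix a small $\delta>0$, with $\delta<|1-2\alpha_*|/2$ if $\alpha_*\ne\frac12$. We show by induction that

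$$|\alpha(z_k)-\alpha_*|\le\delta,\quad \nu(z_k)\le\delta,\quad (z_k,v_1)>0,\quad (z_k,v_n)>0,\quad |\xi_{k,m}|\le|\xi_{0,m}|+1.\tag{22}$$

For $k=0$ this follows from (17), which also gives $\xi_{0,m}=O(1)$ and $\omega_m\xi_{0,m}\to0$.

Consider an index at which (22) holds. The components with $0<\lambda_m^*<1$ are $O(\delta\|z_k\|)$. Hence those with $\lambda_m^*=0$ and those with $\lambda_m^*=1$ carry the fractions $1-\alpha_*+O(\delta)$ and $\alpha_*+O(\delta)$ of $\|z_k\|^2$. Since the $\xi_{k,m}$ are bounded, both $(z_k,v_1)$ and $(z_k,v_n)$ are at least $c\|z_k\|$. Lemma 1 gives $\sigma=O(\nu(z_k))$ and $\theta=\beta_*^{-2}+O(\delta)$, and then (12) gives

$$z_{k+1}=R^2(z_k)+O(\varepsilon\rho_k).\tag{23}$$

By (8), $R^2$ multiplies the $m$-th component by $P_m:=1-\theta(\omega_m+\sigma\lambda_m)$. Here $P_1$ and $P_n$ are $1+O(\delta)$, and

$$P_1-P_m=\theta(\lambda_m-\lambda_1)(1+\sigma-\lambda_1-\lambda_m),\qquad P_n-P_m=\theta(1-\lambda_m)(\lambda_m-\sigma).\tag{24}$$

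For small $\delta$ it follows that $|P_m/P_{\bar m}|\le1-c\omega_m$. If $\lambda_m^*\in\{0,1\}$, this comes from (24) and (A2). Otherwise it comes from (10), which keeps $P_m$ in a compact subset of $(-1,1)$.

Suppose now that (22) holds at all indices below $k$. Then the two extreme components of $z_k$ are positive. From $\xi_{l+1,m}=(P_m/P_{\bar m})\xi_{l,m}+O(\varepsilon)$ we obtain

$$|\xi_{k,m}|\le|\xi_{0,m}|e^{-c\omega_mk}+O(\varepsilon/\omega_m),\qquad \nu(z_k)\le O(1/\kappa)+\sum_{1<m<n}\omega_m|\xi_{0,m}|e^{-c\omega_mk}.\tag{25}$$

As $\varepsilon/\omega_m\to0$, this proves the last condition in (22) and $\nu(z_k)=o(1)$. It also gives

$$\sum_{l<k}\nu(z_l)^2=O\Big(k_1\kappa^{-2}+\sum_m\omega_m\xi_{0,m}^2\Big)=o(1).$$

We have $\nu(R(z))\le\nu(z)/\beta(z)$. So by (7) and (23), a double step changes $\beta^2$ by $O(\nu(z_l)^2+\varepsilon)$, whence $\beta(z_k)^2=\beta_*^2+o(1)$. By the first identity in (7), $\alpha(z_k)$ is within $o(1)$ of $\alpha_*$ or of $1-\alpha_*$. Since $\alpha(z_k)-\alpha(z_{k-1})=o(1)$, the choice of $\delta$ forces $\alpha(z_k)=\alpha_*+o(1)$. None of these estimates depends on $k$, so the induction is complete.

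We now know that $\theta\to\beta_*^{-2}$ and $\sigma\to0$. Thus $\rho_{k+1}/\rho_k=P_1+O(\varepsilon)$ has the form stated in (19). The bound on the sums of $\nu(z_k)$ follows from (25).

If $\mu_m=\infty$, then (25) gives $\xi_{k,m}\to0$ for $k\ge\eta K$. If $\mu_m<\infty$, then (24) gives $P_m/P_{\bar m}=1-(\mu_m-\mu_{\bar m}+o(1))/K$, where $\mu_m-\mu_{\bar m}\ge\gamma$. Hence $\xi_{k,m}=\xi_{0,m}e^{-(\mu_m-\mu_{\bar m})k/K}+o(1)$. This determines the directions of the parts of $z_k$ at the two ends of the spectrum, and $\alpha(z_k)\to\alpha_*$ determines the ratio of their norms. We obtain (20).

Finally, exact steps after $z_{k'}$ give $\xi_{k,m}=O(e^{-c\omega_m(k-k')})$. Since $\omega_1\le1/\kappa$, $\omega_n=0$ and $\omega^se^{-c\omega L}=O(L^{-s})$, we obtain (21). ■

Below, $z_k$ and $\rho_k$ belong to the computed orbit. Put

$$X(t):=x^*-\sum_{m\in\mathcal L}w_m\mu_m^{-1}e^{-\mu_mt}v_m^* .$$

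LEMMA 3. *The iterates are bounded, and*

$$b-Ax_i=r_i+A\sum_{l<i}\varphi_l+O(\varepsilon)\qquad(i\le i_1).\tag{26}$$

*For fixed $\eta>0$ and $k\ge\eta K$, both $x_{i_0+2k}$ and $x_{i_0+2k+1}$ equal $X(k/K)+o(1)$. For $i\ge i_1$, the vectors $r_i$ and $p_i$ are $o(\varepsilon)$, and $x_i=x_{i_1}$.*

*Proof.* By (17) and (19), $\|p_i\|=O(1/\kappa)$ for $i\le i_1$, and $\sum_{i<i_1}a_i\|r_i\|=O(1)$. By (A3), $x_0$ is bounded, so (11) shows that $x_i$ is bounded for $i\le i_1$. The gap $b-Ax_i-r_i$ starts at $O(\varepsilon)$. By (11) and (12), step $i$ changes it by $A\varphi_i+O(\varepsilon a_i\|r_i\|)$. Summation, as in [5], proves (26).

Consequently $\hat x-x_i=A^{-1}r_i+O(\varepsilon i_1+\varepsilon\kappa)=A^{-1}r_i+o(1)$. Inserting (20) and $\kappa\rho_k=w_1e^{-k/K}+o(1)$ gives the assertion about $X$.

For every $i$, (12) gives $a_i\alpha(r_i)=1+O(\varepsilon\kappa)$ and $c\le a_i=O(\kappa)$. Expanding the square yields

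$$\|A^{-1/2}r_{i+1}\|^2=\|A^{-1/2}r_i\|^2-a_i\|r_i\|^2\big(1+O(\varepsilon\kappa)\big),$$

which is the monotonicity noted in [4]. For $i\ge i_1$ we deduce

$$a_i^2\|r_i\|^2=O(\kappa)\|A^{-1/2}r_{i_1}\|^2=O(\kappa^2\rho_{k_1}^2)=o(\varepsilon^2),\tag{27}$$

by (19) and the choice of $k_1$. Since $x_{i_1}\to x^*$ and no coordinate of $x^*$ vanishes, increments of size $o(\varepsilon)$ leave $x_{i_1}$ unchanged. ■

Fix a coordinate $j$ and a parity. Let $f_k$ denote $[p_{i_0+2k}]_j$ in the even case and $[p_{i_0+2k+1}]_j$ in the odd case. Correspondingly, let $g(t)$ be the $j$-th coordinate of

$$e^{-t}\,\frac{U(t)+V(t)}{\alpha_*}\qquad\text{or}\qquad e^{-t}\Big(\frac{U(t)}{1-\alpha_*}-\frac{V(t)}{\alpha_*}\Big).$$

As $t\to\infty$, $(-1)^se^tg^{(s)}(t)$ tends to $d_j$ or $d_j'$, respectively. Put $q:=N+2$.

LEMMA 4. *Fix $0<\eta\le1$. Let $J=[t_0,t_0+\eta]$ with $2\eta\le t_0\le k_1/K-2$, and put $\rho:=\rho_{\lceil t_0K\rceil}$. There is a smooth function $G$ on $J$ such that*

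$$|f_k-\rho\,G(k/K)|\le C\eta\,\varepsilon K\rho\qquad(k/K\in J),\tag{28}$$

*with $C$ independent of $\eta$, and such that, uniformly in $t_0$ and $t\in J$,*

$$G^{(s)}(t)-e^{t_0}g^{(s)}(t)\to0\qquad(0\le s\le q).\tag{29}$$

*Proof.* Let $\tilde z_k$ be the orbit that agrees with $z_k$ up to $k':=\lceil(t_0-\eta)K\rceil$ and is exact afterwards. We consider $k'\le k\le(t_0+\eta)K+O(1)$. By Lemma 2, both $\|z_k\|$ and $\|\tilde z_k\|$ then lie between $c\rho$ and $C\rho$. From (8),

$$R^2(z)-R^2(\tilde z)=\big(I-\theta(B+\sigma A)\big)(z-\tilde z)-(\theta-\tilde\theta)B\tilde z-(\theta\sigma-\tilde\theta\tilde\sigma)A\tilde z .$$

By (10), the first matrix has norm at most $1+O(\nu)$. For $H=B$ and $H=AB$ we have $(z,Hz)-(\tilde z,H\tilde z)=(z-\tilde z,H(z+\tilde z))$. Hence (7) gives

$$|\sigma-\tilde\sigma|=O(\nu+\tilde\nu)\|z-\tilde z\|/\rho,\qquad |\theta-\tilde\theta|=O(\|z-\tilde z\|/\rho).$$

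With (23) we obtain

$$\|z_{k+1}-\tilde z_{k+1}\|\le\big(1+C\nu(z_k)+C\nu(\tilde z_k)\big)\|z_k-\tilde z_k\|+C\varepsilon\rho .$$

The product of the growth factors is bounded, by Lemma 2. Thus $\|z_k-\tilde z_k\|\le C\eta\varepsilon K\rho$.

Let $\rho\tilde f_k$ be the $j$-th coordinate of the exact increment $\tilde z_k/\alpha(\tilde z_k)$ or $R(\tilde z_k)/\alpha(R(\tilde z_k))$, according to the parity. Then $|f_k-\rho\tilde f_k|\le C\eta\varepsilon K\rho$. Moreover, (19) and (20) give $\tilde f_k=e^{t_0}g(k/K)+o(1)$.

Let $\Delta$ be the forward difference in $k$, and put $y_k:=\tilde z_k/\rho$. We claim that, for fixed integers $l,s\ge0$ and $k\ge t_0K-1$,

$$\Delta^lB^sy_k=O_\eta(K^{-l-s}).\tag{30}$$

For $l=0$ this is (21). Suppose that it holds up to order $l$, for all $s$. The scalars $\|y_k\|^{-2}$, $\alpha$, $\beta^{-2}$ and $\theta$ are rational functions of $y_k$, with bounded coefficients and with denominators bounded away from zero. By the product and quotient rules for differences, their differences of order $l'\le l$ are $O_\eta(K^{-l'})$. Those of $\sigma$ are $O_\eta(K^{-l'-1})$, because its formula in (7) contains the factor $By_k$. Applying $\Delta^l$ to

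$$\Delta B^sy_k=-\theta B^{s+1}y_k-\theta\sigma AB^sy_k$$

proves (30) for $l+1$. The same rules now give $\Delta^l\tilde f_k=O_\eta(K^{-l})$.

It remains to interpolate. Let $Q_k$ be the polynomial of degree at most $q$ that agrees with $\tilde f$ at $k,\dots,k+q$. Fix a smooth function $\Theta$ that equals 0 near 0 and equals 1 near 1. For $k\le u\le k+1$ put

$$F(u):=Q_k(u)+\Theta(u-k)\big(Q_{k+1}(u)-Q_k(u)\big).$$

Then $F$ is smooth and $F(k)=\tilde f_k$. We have $Q_{k+1}(u)-Q_k(u)=\binom{u-k-1}{q}\Delta^{q+1}\tilde f_k$. So on $[k,k+1]$ we have $F=\tilde f_k+O_\eta(1/K)$ and $F^{(q+1)}=O_\eta(K^{-q-1})$.

The function $G(t):=F(Kt)$ satisfies (28). The difference $D:=G-e^{t_0}g$ tends to zero uniformly on $J$, and $D^{(q+1)}=O_\eta(1)$. Now (29) follows from the elementary inequality $\|D^{(s)}\|_\infty\le C(\ell^{-s}\|D\|_\infty+\ell^{q+1-s}\|D^{(q+1)}\|_\infty)$, valid for $0<\ell\le\eta$. ■

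We next quote van der Corput's estimate [10, Theorems 5.9, 5.11, 5.13]. If $s\ge2$ and a real smooth function $F$ satisfies $\lambda/\Lambda\le|F^{(s)}|\le\Lambda\lambda$ on an interval of length $L\ge1$, then the sum over the integers in that interval satisfies

$$\Big|\sum_ke^{2\pi\mathrm iF(k)}\Big|\le C(s,\Lambda)\,L\Big(\lambda^{1/(2^s-2)}+L^{-4/2^s}\lambda^{-1/(2^s-2)}\Big).\tag{31}$$

LEMMA 5. *Let $J$ be an interval of length $\eta\ge1/K$, on which $1/\Lambda\le|G^{(s)}|\le\Lambda$ for $2\le s\le q$. Let $1\le T\le K^N$ and $|u_k-TG(k/K)|\le\chi$. Then*

$$\Big|\sum_{k/K\in J}\psi(u_k)\Big|\le C\eta K\chi+C'KT^{-\delta_N},\qquad \delta_N:=2^{-N-4}/N,$$

*where $C$ is absolute and $C'$ depends only on $\eta$, $\Lambda$ and $N$.*

*Proof.* For an integer $1\le l\le K$, let $E_l$ be the mean of $e^{2\pi\mathrm ilTG(k/K)}$ over $k/K\in J$. Take the least $s\ge2$ with $\lambda:=lTK^{-s}\le K^{-1/2}$; then $s\le q$. Since $4/2^s\ge2/(2^s-2)$, (31) gives

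$$|E_l|\le C'\big(\lambda+K^{-2}\lambda^{-1}\big)^{1/(2^s-2)}.$$

If $s=2$, then $K^{-2}\lambda^{-1}\le1/T$. If $s>2$, then $K^{-2}\lambda^{-1}\le K^{-1/2}$ by the minimality of $s$. As $K^{-1/2}\le T^{-1/(2N)}$, we get $|E_l|\le C'T^{-2\delta_N}$.

The Erdős–Turán inequality [7, Ch. 2, Theorem 2.5] bounds the discrepancy $\mathcal D$ of the numbers $TG(k/K)$ modulo 1 by $C(1/L+\sum_{l\le L}|E_l|/l)$, for every integer $L\ge1$. The choice $L=\lfloor T^{2\delta_N}\rfloor\le K$ gives $\mathcal D\le C'T^{-\delta_N}$.

The function $\psi$ has mean zero and variation 2 over a period. By Koksma's inequality [7, Ch. 2, Theorem 5.1], the mean of $\psi(TG(k/K))$ is therefore $O(\mathcal D)$. Replacing the argument by $u_k$ changes $\psi$ by at most $\chi$, unless $TG(k/K)$ is within $\chi$ of a half-integer. That happens for a fraction at most $2\chi+\mathcal D$ of the indices, and then the change is at most 1. ■

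We can now describe the true residual at every step.

THEOREM 2. *Consider an admissible sequence and put $\tau_i:=|(r_i,v_1)|/\varepsilon$. Then, uniformly in $i\ge0$,*

$$b-Ax_i=r_i+\varepsilon K\,A\big(S(\tau_i)+o(1)\big)+O(\varepsilon).\tag{32}$$

*Proof.* By Lemma 3 and the continuity of $S$ at 0, it suffices to show that

$$\frac1{\varepsilon K}\sum_{l<i}\varphi_l=S(\tau_i)+o(1)\qquad(i\le i_1).\tag{33}$$

Each loss is $O(\varepsilon)$, so the first $i_0$ steps contribute $o(1)$. We treat each coordinate $j$ and each parity separately. Fix a large $M$, and let $k_M$ be the first index with $\rho_k\le M\varepsilon$. Since $\rho_0/\varepsilon$ is of order $1/(\varepsilon\kappa)$, (19) shows that $k_M/K\to\infty$ and $(k_1-k_M)/K\to\infty$.

*The steps with $k<k_M$.* Let $Z\subset[0,\infty)$ consist of the point 0, the zeros of $g^{(2)},\dots,g^{(q)}$, and the points where $[X(t)]_j\in\mathcal P$. This set is closed. By (A4) it is bounded, and by analyticity it is countable.

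Divide $[0,\infty)$ into consecutive half-open blocks of length $\eta$. Call a block *bad* if its distance from $Z$ is less than $2\eta$, and *good* otherwise. As $Z$ is a compact null set, the total length $L(\eta)$ of the bad blocks tends to zero with $\eta$. The indices with $k/K$ in a bad block, or in a final incomplete block, contribute at most $C(L(\eta)+\eta)$ to the left-hand side of (33).

On the good blocks, $e^t|g^{(s)}(t)|$ lies between two positive constants depending on $\eta$, for $2\le s\le q$. Also, $[X(t)]_j$ has distance at least $c_\eta$ from $\mathcal P$. By Lemma 3, formula (13) holds throughout a good block with a single $h$, where $c_\eta\le h\le C$. By Lemma 4 we may apply Lemma 5 to each complete good block preceding $k_M$, with

$$u_k=f_k/(\varepsilon h),\qquad T=\rho/(\varepsilon h),\qquad \chi=C\eta K\rho/h .$$

Indeed $T\ge M/C\ge1$, and $T=O_\eta(\kappa^{N-1})\le K^N$. The block thus contributes at most

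$$C\eta^2K\rho+C_\eta(\rho/\varepsilon)^{-\delta_N}.$$

From one block to the next, $\rho$ is multiplied by at most $e^{-\eta/2}$. Moreover $M\varepsilon<\rho\le C/K$. Summing the two geometric series, we find that every partial sum ending before $k_M$ contributes at most

$$C\big(L(\eta)+\eta\big)+C_\eta M^{-\delta_N}.\tag{34}$$

In this range, and for $i\le i_0$, we have $\tau_i\ge M/2$. So $S(\tau_i)$ is also small when $M$ is large.

*The steps with $k\ge k_M$.* Now $k/K\to\infty$, so $x_i\to x^*$ and (13) holds with $h=h_j$. Put $s_k:=\rho_k/\varepsilon\in(0,M]$. Then $s_{k_M}\to M$, and (19) gives $s_k/K=(1+o(1))(s_k-s_{k+1})$. In the even case, (20) gives $f_k=\varepsilon s_k(d_j+o(1))$. Hence

$$\frac{[\varphi_{i_0+2k}]_j}{\varepsilon K}=(1+o(1))\,h_j\,\frac{\psi\big(s_k(d_j+o(1))/h_j\big)}{s_k}\,(s_k-s_{k+1}).$$

The function $\psi(u)/u$ is bounded, equals 1 near 0, and has finitely many discontinuities in a bounded interval. The sum of these terms from $k_M$ to $k$ is therefore a Riemann sum with mesh $O(M/K)$. Uniformly in $k$ it equals

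$$h_j\int_{s_k}^M\psi(sd_j/h_j)\,\frac{ds}s+o(1)=h_j\big(\Phi(s_kd_j/h_j)-\Phi(Md_j/h_j)\big)+o(1).$$

The odd case is the same with $d_j'$. For both $i=i_0+2k$ and $i=i_0+2k+1$ we have $\tau_i=(1+o(1))s_k$.

Add the two parities and the two ranges. Take the upper limit along the sequence, then let $M\to\infty$, and then let $\eta\to0$. The bound (34) and the values of $\Phi$ at arguments of order $M$ or larger tend to zero, and (33) follows. ■

### 3.3. Failure of good-behavior

On an admissible sequence the hypothesis of [4, Proposition 2] is eventually satisfied, so the GM reaches a backward error $O(\varepsilon)$. We now compare the RRGM on the same data. Define the vector $\hat h$ by

$$[\hat h]_j:=h_j\operatorname{sgn}d_j\quad\text{if }d_jd_j'>0,\qquad [\hat h]_j:=0\quad\text{if }d_jd_j'<0 .$$

PROPOSITION 1. *On an admissible sequence the iterates come to rest at a vector $x_\infty$ that satisfies* (2), *and*

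$$\frac{\operatorname{be}(x_\infty)}{\varepsilon\kappa}\ \to\ \alpha_*(1-\alpha_*)\,(\ln2)\,\frac{\|A^*\hat h\|}{\|x^*\|}.\tag{35}$$

*The limit is positive in each of the following cases:*

(i) *$A^*$ has rank $n-1$ and no coordinate of $v_1^*$ is zero;*

(ii) *$v_n^*$ is orthogonal to no nonzero rational vector, as holds for almost every unit vector.*

*Proof.* By Lemma 3, $x_\infty=x_{i_1}\to x^*$ and $r_{i_1}=o(\varepsilon)$. By (15) and (16), $S(0)=(\ln2)\hat h$. So (2) and (35) follow from Theorem 2.

The products $d_jd_j'$ are nonzero and their sum is zero, so both signs occur. Hence $\hat h$ is a nonzero rational vector with at least one zero coordinate. In case (i) it is not a multiple of $v_1^*$, and in case (ii) it is not orthogonal to $v_n^*$. In both cases $A^*\hat h\ne0$. ■

Thus the orthogonality of successive residuals is what drives the bias out of the direction in which $A$ is small. As an example, let $\mu\to0$ through powers of two, with (A1) in force, and take

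$$A=\begin{pmatrix}16+\mu&-12\\-12&9+\mu\end{pmatrix},\qquad b=\mu\begin{pmatrix}21\\3\end{pmatrix},\qquad x_0=0 .$$

Here $v_1^*=(3,4)^T/5$, $v_2^*=(4,-3)^T/5$, $\alpha_*=\frac12$, $x^*=(9,12)^T$ and $\hat h=(0,16)^T$. Therefore $\operatorname{be}(x_\infty)\sim\frac4{25}(\ln2)\,\varepsilon\kappa$.

Good-behavior requires only one accurate iterate, so we must also examine the iterates before $x_\infty$.

PROPOSITION 2. *Let $n\ge4$. Fix $\alpha_*$ and the eigenvalues $\lambda_m^*$, with $\lambda_{n-1}^*>0$. There is a set of orthogonal matrices of Haar measure zero such that, for every admissible sequence with these limits and with $(v_1^*,\dots,v_n^*)$ outside that set,*

$$\min_i\operatorname{be}(x_i)/\varepsilon\to\infty .\tag{36}$$

*Moreover, for each fixed $M$ there is a $c>0$ such that every iterate passing the stopping test $\|r_i\|\le M\varepsilon\|A\|\|x_i\|$ has $\operatorname{be}(x_i)\ge c\,\varepsilon\kappa$.*

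*Proof.* We first show that for almost every orientation

$$A^*S(\tau)\ne0\qquad\text{for all }\tau\ge0.\tag{37}$$

There are only countably many choices of $(h_1,\dots,h_n)$, so we may fix one. Put $\Psi(u):=u+\Phi(u)$ and $E(\tau):=S(\tau)+\tau(d+d')$. Then $A^*E=A^*S$ and

$$[E(\tau)]_j=h_j\big(\Psi(\tau d_j/h_j)+\Psi(\tau d_j'/h_j)\big).$$

On an interval where $u$ has constant sign and constant nearest integer $m$, we have $\Psi(u)=m\ln|u|+\text{const}$. In particular $\Psi(u)\operatorname{sgn}u\ge\frac12\ln2$, and $E$ is constant near $\tau=0$. So it suffices to consider $\tau>0$.

Suppose that $E(\tau)$ is a multiple of $v_1^*$. Put $u:=\tau d$, $u':=\tau d'$ and $\pi_j:=u_ju_j'\ne0$. Then $\sum\pi_j=0$, and for some real $\vartheta$,

$$h_j\big(\Psi(u_j/h_j)+\Psi(\pi_j/(u_jh_j))\big)=\vartheta\,(u_j+\pi_j/u_j)\qquad(1\le j\le n).$$

Some $\pi_j$ is positive, and for that $j$ the left-hand side is nonzero. Hence $\vartheta\ne0$. Each $u_j$ is thus a zero of one of countably many functions of the form

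$$t\mapsto h_j\big(m\ln|t|+m'\ln|\pi_j/t|+\text{const}\big)-\vartheta(t+\pi_j/t).$$

Such a function is analytic and unbounded on each half-line, so its zeros have finite order. Apply the implicit function theorem to the derivative of which $u_j$ is a simple zero. This places $u_j$ on one of countably many smooth graphs over $(\pi_j,\vartheta)$.

The parameters $(\pi_1,\dots,\pi_n,\vartheta)$ range over a space of dimension $n$. So the pairs $(d/\|d\|,d'/\|d'\|)$ in question lie in countably many smooth images of open subsets of $\mathbb R^n$. Under Haar measure this pair is uniformly distributed over the manifold of orthonormal pairs, whose dimension is $2n-3>n$. Hence, almost surely, $E(\tau)$ is never a multiple of $v_1^*$.

Fix $v_1^*$ and $v_n^*$ with this property and with property (ii) of Proposition 1. They determine the curve $E$, which is a countable union of points and of segments with rational directions. Therefore only countably many of its points are orthogonal to $v_n^*$. Each of these has a nonzero projection on $\{v_1^*,v_n^*\}^\perp$. The vector $v_{n-1}^*$ is uniformly distributed on the unit sphere of that space, so almost surely it is orthogonal to none of them. Since $\lambda_{n-1}^*>0$, this proves (37).

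Now fix $L>0$. If $\tau_i\le L$, then $\|r_i\|=O(\varepsilon L)$ by Lemmas 2 and 3, and (32) gives

$$\|b-Ax_i\|\ge\varepsilon K\Big(\min_{0\le\tau\le L}\|A^*S(\tau)\|-o(1)\Big).$$

The minimum is positive by (37). Since the iterates are bounded, this proves the assertion on the stopping test.

If $\tau_i>L$, take the inner product of (32) with $v_1$. As $K\lambda_1\le1$ and $S$ is bounded, we get $\|b-Ax_i\|\ge(L-C)\varepsilon$, with $C$ independent of $L$. Since $L$ is arbitrary, (36) follows. ■

For special data the whole factor $\kappa$ is lost at every step.

PROPOSITION 3. *Fix $N\ge2$. Let $\mu$ be a sufficiently small power of two, let $\mu^N\le\varepsilon\le\mu^2$, and put $\rho:=\varepsilon/(8\mu)$. Take*

$$A=\begin{pmatrix}1&0&0\\0&\mu&\mu\\0&\mu&\frac12\end{pmatrix},\qquad b=\begin{pmatrix}\rho\\ \frac32\mu+\rho\\ \frac34\end{pmatrix},\qquad x_0=\begin{pmatrix}0\\0\\ \frac32\end{pmatrix},$$

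*and let every scalar operation be rounded to nearest. Then $\operatorname{be}(x_i)\ge\varepsilon\kappa/20$ for all $i$.*

*Proof.* The data are machine numbers, $\|A\|=1$ and $\kappa\sim1/\mu$. The residual $r_0=\rho(1,1,0)^T$ is computed exactly.

Lemma 2, (17) and (27) concern only the residual recurrence and do not use (A4). They apply after the residuals are multiplied by the power of two $\mu/\rho\ge1$. Here $A^*=\operatorname{diag}(1,0,\frac12)$, $r^*=z^*=(1,1,0)^T$ and $\alpha_*=\frac12$, so (10) holds. For $i\le i_1$ we obtain $a_i=2+o(1)$, $\|r_i\|=O(\rho)$ and $|[r_i]_2|\le(1+o(1))\rho$. By (12),

$$[r_{i+1}]_3=(1-a_i/2)[r_i]_3-a_i\mu[r_i]_2+O(\varepsilon\rho).$$

Hence $|[r_i]_3|\le(2+o(1))\mu\rho$ and $|[p_i]_3|\le(\frac12+o(1))\varepsilon$. For $i\ge i_1$, (27) gives $p_i=o(\varepsilon)$. The machine numbers near $\frac32$ have spacing $2\varepsilon$, so $[x_i]_3=\frac32$ for all $i$.

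It follows that $[b-Ax_i]_2-[b-Ax_i]_3=\rho$, whence $\|b-Ax_i\|\ge\rho/\sqrt2$. We have $\hat x=(0,\rho/\mu,\frac32)^T+o(1)$, so $\|\hat x\|\le1.51$. Using $\|x_i\|\le\|\hat x\|+\kappa\|b-Ax_i\|$ and $\varepsilon\kappa^2\le1+o(1)$, we conclude that

$$\frac1{\operatorname{be}(x_i)}\le\frac{\sqrt2\,\|\hat x\|}{\rho}+\kappa\le\frac{18.1+o(1)}{\varepsilon\kappa}.\qquad■$$

## 4. Final remarks

1. On an admissible sequence the increments stay above the spacing of the machine numbers for about $2K\ln(1/(\varepsilon\kappa))$ steps. The bound of [5] therefore allows a backward error of order $\varepsilon\kappa\ln(1/(\varepsilon\kappa))$. Independent errors with mean zero would suggest the order $\varepsilon(\kappa\ln(1/(\varepsilon\kappa)))^{1/2}$. In cases (i) and (ii) of Proposition 1 neither order is correct.

2. The constant (15) is not explained by stagnation alone. Increments below half a spacing are lost entirely and contribute $\frac12$. The larger increments contribute $\frac12(\ln2-1)$, which is of the same order and of the opposite sign.

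3. Theorem 2 gives $\|\hat x-x_\infty\|=O(\varepsilon\kappa)$, so on admissible sequences the error does reach the level that Bollen calls inherent. In cases (i) and (ii), however, the natural error $\|A^{1/2}(\hat x-x_\infty)\|$ is also of exact order $\varepsilon\kappa$. It exceeds its inherent level by a factor of order $\kappa^{1/2}$.

4. The leading term in (2) comes entirely from the addition in (4). It remains even if all inner products and all products with $A$ are exact. If instead $x_i$ is accumulated with precision $\varepsilon^2$, then (26) gives $b-Ax_{i_1}=O(\varepsilon)$. This supports the practice of protecting the solution update, as in [11].

5. Our results are asymptotic in fixed dimension, and we give no rate for the $o(1)$ in Theorem 2. Assumption (A3) excludes a start from $x_0=0$ with $\|b\|$ of the order of $\|A\|\|\hat x\|$. Proposition 2 gives no rate in (36), and it makes no assertion for $n\le3$ or for $A^*$ of rank one.
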